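**A DIRECT PROOF OF THE ASYMPTOTIC EQUIVALENCE OF CONSTRAINED LOCAL M-ESTIMATORS**

Claude

*Autonomous unpublished manuscript*

A theorem of Shapiro (2000) states that two $\sqrt n$-consistent local M-estimators differ by $o_p(n^{-1/2})$. It assumes that the parameter set is nearly convex at the true value, that the limiting criterion has a smooth nondegenerate unconstrained minimum there, and that the generalized gradients of the Lipschitz sample criteria obey two stochastic bounds. We give a short proof, under the same assumptions, which uses neither normal cones nor subdifferential calculus. It rests on one elementary inequality, which also yields Shapiro's companion theorem for prox-regular sets and smooth criteria. The proof needs less than near convexity, and for this class of criteria the geometric condition that it does need cannot be weakened.

*AMS subject classification.* 62F12.

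*Key words and phrases.* Constrained M-estimation, local minimizers, asymptotic equivalence, contingent cone, near convexity, prox-regularity.

**1. Introduction.** This paper concerns the question of when the local minimizers of a random criterion over a nonconvex set $S$ share the same first-order asymptotics. The theory for global minimizers at a boundary point originates with Chernoff (1954). Geyer (1994) studied local minimizers under Clarke regularity of $S$. Shapiro (2000) showed that this property is too weak, and established asymptotic equivalence under near convexity. That result, his Theorem 3.2, is our main subject.

Shapiro's proof, the only one we know of, passes through normal vectors. A lemma of Shapiro and Al-Khayyal (1993) converts near convexity, a property of tangent cones, into approximate monotonicity of normal cones. The nonsmooth optimality conditions of Clarke (1983) are invoked to produce a normal vector at each estimator. The resulting inequality is then compared with strong monotonicity of the limiting gradient.

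This passage is more delicate than it looks. The lemma and the optimality conditions refer to different normal cones, and neither cone serves for both steps (Example 2.1). The argument can be completed with a third cone, that of limiting normals, and the optimality theory belonging to it [Rockafellar and Wets (1998), Theorem 8.15; see also Lewis, Luke and Malick (2009), Section 4].

We show that the passage can be omitted. To obtain a normal vector one must find a single subgradient that works for *all* tangent directions. To compare two estimators, *one* direction at each is enough, and the subgradient may depend on it. Such a subgradient is found by integrating along a segment, and near convexity is then applied exactly as it is defined. The complete proof consists of Proposition 2.1 and the paragraph following Theorem 3.2. The deepest fact used is Rademacher's theorem, that a Lipschitz function on an open subset of $\mathbb R^d$ is differentiable almost everywhere.

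Two ideas are borrowed. We add the optimality inequalities at the two estimators, as Shapiro does; this is the classical uniqueness argument for variational inequalities [Lions and Stampacchia (1967)]. Integration along almost every segment is the device by which Clarke [(1983), Theorem 2.5.1] relates difference quotients to limits of gradients. Our contribution is the observation that these two ideas suffice, together with the exact geometric condition to which they lead (Proposition 3.1).

The notation is as follows. The set $S\subset\mathbb R^d$ is closed and nonempty, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean. For $x\in S$, the contingent cone $T_S(x)$ consists of those $h$ for which there are $t_j\downarrow0$ and $h_j\to h$ with $x+t_jh_j\in S$. It is a closed cone containing $0$, and need not be convex. If $f$ is Lipschitz near $x$, its generalized gradient $\partial f(x)$ is the convex hull of the limits of $\nabla f(z_j)$ along sequences $z_j\to x$ of points of differentiability. We call its elements subgradients.

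**2. Tangent directions at local minimizers.** We recall the two regularity properties in the form used by Shapiro (2000). The first is due to Shapiro and Al-Khayyal (1993). For the second, see Shapiro (1994) and Poliquin and Rockafellar (1996).

DEFINITION 2.1. The set $S$ is *nearly convex* at $x_0\in S$ if, for all $x,x'\in S$ near $x_0$,

$$\operatorname{dist}(x'-x,T_S(x))\le k(x,x')\|x'-x\|, \tag{2.1}$$

where $k(x,x')\to0$ as $x,x'\to x_0$. It is *prox-regular* at $x_0$ if one can take $k(x,x')=K\|x'-x\|$ with a constant $K$.

The distance in (2.1) limits how fast a criterion can decrease, at a local minimizer $x$, in the direction of $x'$.

PROPOSITION 2.1. *Let $x$ and $x'$ be local minimizers over $S$ of a function $f$ which is Lipschitz near each of them. Then there exist $g\in\partial f(x)$ and $g'\in\partial f(x')$ such that*

$$\langle g'-g,x'-x\rangle\le\|g\|\operatorname{dist}(x'-x,T_S(x))+\|g'\|\operatorname{dist}(x-x',T_S(x')). \tag{2.2}$$

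PROOF. Let $h$ be a point of $T_S(x)$ nearest to $x'-x$, and take $t_j\downarrow0$ and $h_j\to h$ with $x+t_jh_j\in S$. For large $j$ we have $f(x+t_jh_j)\ge f(x)$. By the theorems of Rademacher and Fubini, for almost every $y$ near $x$ the function $f$ is differentiable at $y+sh_j$ for almost all $s\in[0,t_j]$. By continuity we can choose such a $y$, within $t_j$ of $x$, for which

$$-t_j^2<f(y+t_jh_j)-f(y)=\int_0^{t_j}\langle\nabla f(y+sh_j),h_j\rangle\,ds.$$

Hence $\langle\nabla f(z_j),h_j\rangle>-t_j$ at some point $z_j$ of this segment. Since $z_j\to x$ and the gradients are bounded, they have a cluster point $g\in\partial f(x)$, and $\langle g,h\rangle\ge0$. Therefore

$$-\langle g,x'-x\rangle\le\langle g,h-(x'-x)\rangle\le\|g\|\operatorname{dist}(x'-x,T_S(x)).$$

Interchange $x$ and $x'$, and add the two inequalities. □

The next example is not needed for the proofs. It shows why the subgradients in (2.2) must be allowed to depend on the direction. The set is taken from Lewis, Luke and Malick (2009), who use it to separate two notions of regularity.

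EXAMPLE 2.1. Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi(2^i)=4^i$, $i\in\mathbb Z$, which is affine on each $[2^i,2^{i+1}]$. Let $S\subset\mathbb R^2$ be its graph. The one-sided slopes of $\varphi$ at $s$ are at most $3|s|$ in absolute value. Thus (2.1) holds with $k(x,x')=6\max(\|x\|,\|x'\|)$, and $S$ is nearly convex at $\theta_0=0$. Put $a_n=2^{-n}$, $x_n=(a_n,a_n^2)$ and, for $\theta=(s,t)$,

$$F(\theta)=\tfrac12\|\theta\|^2,\qquad F_n(\theta)=\tfrac12\|\theta-x_n\|^2+n^{-1/2}(\varphi(s)-t).$$

Then $x_n$ minimizes $F_n$ over $S$, and

$$\partial F_n(x_n)=\{n^{-1/2}(m,-1):\ 3a_n/2\le m\le3a_n\}.$$

All assumptions of Theorem 3.2 below hold with $\hat\theta_n=\tilde\theta_n=x_n$.

The cone $T_S(x_n)$ consists of the rays through $(1,3a_n)$ and $(-1,-3a_n/2)$. A subgradient has a nonnegative scalar product with the first only if $m=3a_n$, and with the second only if $m=3a_n/2$. Consequently $-\partial F_n(x_n)$ does not meet the polar of $T_S(x_n)$, although the proof in Shapiro (2000) requires this through its inclusions (3.6).

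Clarke's normal cone does not help. His tangent cone at $x_n$ lies in both lines through $0$ parallel to the adjacent edges, so it is $\{0\}$, and its polar is $\mathbb R^2$. Approximate monotonicity [inequality (2.6) of Shapiro (2000)], applied to the normals $-x_n$ at $x_n$ and $0$ at the origin, would then force $k(x_n,0)\ge1$.

**3. Asymptotic equivalence of local minimizers.** Let $F_n$ be random real-valued functions on a common probability space, and let $\hat\theta_n$ and $\tilde\theta_n$ be local minimizers of $F_n$ over $S$. Write $\delta_n=\tilde\theta_n-\hat\theta_n$. For the estimation of a normal mean, where $F_n(\theta)=\frac12\|\theta-\overline X\|^2$, the left side of (2.2) at these two points is exactly $\|\delta_n\|^2$. In general it is close to a positive definite quadratic form in $\delta_n$, supplied by the following condition on the deterministic limiting criterion $F$ and the true value $\theta_0\in S$.

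CONDITION (H). On a neighborhood $V$ of $\theta_0$ in $\mathbb R^d$, the function $F$ is twice continuously differentiable and attains its minimum at $\theta_0$, and $H=\nabla^2F(\theta_0)$ is nonsingular.

This collects assumptions (iii)–(v) of both theorems in Shapiro (2000), whose theorem numbers we keep. It implies that $\nabla F(\theta_0)=0$ and that the least eigenvalue $\lambda$ of $H$ is positive. The two theorems are proved independently of each other.

THEOREM 3.1. *Assume Condition* (H) *and the following*:

(i) *$S$ is prox-regular at $\theta_0$.*

(ii) *Almost surely, $\hat\theta_n\to\theta_0$ and $\tilde\theta_n\to\theta_0$.*

(iii) *Almost surely, the $F_n$ are twice continuously differentiable on $V$, $\nabla F_n(\theta_0)\to\nabla F(\theta_0)$, and $\nabla^2F_n\to\nabla^2F$ uniformly on $V$.*

*Then, almost surely, $\hat\theta_n=\tilde\theta_n$ for all large $n$.*

PROOF. Fix an outcome for which (ii) and (iii) hold. Integrating $\nabla^2F_n$ along segments shows that $\nabla F_n(\hat\theta_n)$ and $\nabla F_n(\tilde\theta_n)$ tend to $0$, and that $\nabla F_n(\tilde\theta_n)-\nabla F_n(\hat\theta_n)=(H+o(1))\delta_n$. By (i), both distances in (2.2) are eventually at most $K\|\delta_n\|^2$. Hence $(\lambda-o(1))\|\delta_n\|^2\le o(1)\|\delta_n\|^2$, and $\delta_n=0$ for large $n$. □

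We come to the main theorem. As in the original, the stochastic bounds are assumed for every choice of subgradients. Should a choice be nonmeasurable, $O_p$ and $o_p$ refer to outer probability.

THEOREM 3.2. *Assume Condition* (H) *and the following*:

(i) *$S$ is nearly convex at $\theta_0$.*

(ii) *$\hat\theta_n-\theta_0$ and $\tilde\theta_n-\theta_0$ are $O_p(n^{-1/2})$.*

(iii) *Almost surely the $F_n$ are Lipschitz on $V$, and for any $\hat g_n\in\partial F_n(\hat\theta_n)$ and $\tilde g_n\in\partial F_n(\tilde\theta_n)$,*

$$\hat g_n=O_p(n^{-1/2}),\qquad\tilde g_n=O_p(n^{-1/2}), \tag{3.1}$$

$$\tilde g_n-\hat g_n=\nabla F(\tilde\theta_n)-\nabla F(\hat\theta_n)+o_p(n^{-1/2}). \tag{3.2}$$

*Then $\hat\theta_n-\tilde\theta_n=o_p(n^{-1/2})$.*

PROOF. With probability tending to one both estimators are interior to $V$, and Proposition 2.1 provides subgradients $\hat g_n,\tilde g_n$ satisfying (2.2). By (ii), $\delta_n=O_p(n^{-1/2})$, so by (i) both distances in (2.2) are $o_p(n^{-1/2})$. In view of (3.1), the right side of (2.2) is $o_p(n^{-1})$. Since $\nabla F(\theta)=H(\theta-\theta_0)+o(\|\theta-\theta_0\|)$, (ii) and (3.2) give $\tilde g_n-\hat g_n=H\delta_n+o_p(n^{-1/2})$. Thus

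$$\lambda\|\delta_n\|^2\le\langle H\delta_n,\delta_n\rangle=\langle\tilde g_n-\hat g_n,\delta_n\rangle+o_p(n^{-1})\le o_p(n^{-1}).\qquad\square$$

This completes the proof of Shapiro's theorem. We close with a by-product. Near convexity served only to make two distances $o_p(n^{-1/2})$, and for that it is enough that

$$\operatorname{dist}(x'-x,T_S(x))=o(\|x-\theta_0\|+\|x'-\theta_0\|)\quad\text{as }x,x'\to\theta_0\text{ in }S. \tag{3.3}$$

The special case $x'=\theta_0$ defines the nearly radial sets studied by Lewis and Pang (2009). Condition (3.3) is strictly weaker than near convexity. For the union of the line $t=0$ and the parabola $t=s^2$, with $\theta_0=0$, its left side is $O(\|x\|^2+\|x'\|^2)$, whereas the points $x=(s,0)$ and $x'=(s,s^2)$ force $k(x,x')\ge1$ in (2.1).

PROPOSITION 3.1. *Theorem* 3.2 *remains true when* (i) *is replaced by* (3.3). *Conversely, if* (3.3) *fails, then there are nonrandom $F$, $F_n$ and local minimizers $\hat\theta_n,\tilde\theta_n$ which satisfy Condition* (H) *and assumptions* (ii) *and* (iii) *of that theorem, but not its conclusion.*

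PROOF. Only the converse remains to be shown. Take $\theta_0=0$. For some $\varepsilon>0$ there are $x,x'\in S$, with $r=\|x\|+\|x'\|\in(0,1/4]$ arbitrarily small, such that $\operatorname{dist}(x'-x,T_S(x))>\varepsilon r$. Write $x'-x=p+v$, where $p$ is a point of $T_S(x)$ nearest to $x'-x$. As $T_S(x)$ is a cone, $\langle v,p\rangle=0$. Hence $\|v\|\le r$ and $\langle v,x'-x\rangle=\|v\|^2>\varepsilon^2r^2$.

Choose $t_j\downarrow0$ and $p_j\to p$ with $x+t_jp_j\in S$, and let $x+t_jq_j$ be a point of $S$ nearest to $x+t_j(p+v/2)$. Comparison with $p_j$ shows that the $q_j$ are bounded and that each cluster point $q$ satisfies $\|q-p-v/2\|\le\|v\|/2$. Also $q\in T_S(x)$, so $\|q-p-v\|\ge\|v\|$. Squaring gives $\|q-p\|^2\le\langle q-p,v\rangle\le\frac12\|q-p\|^2$, whence $q_j\to p$.

For a fixed large $j$, the point $y=x+t_jq_j$ and the vector $u=v+2(p-q_j)$ therefore satisfy

$$\max(\|y\|,\|u\|,\|x'-y\|)<2r,\qquad\langle u,x'-y\rangle>\varepsilon^2r^2.$$

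Since $y$ is a point of $S$ nearest to $y+t_ju/2$, we have $\langle u,\theta-y\rangle\le\|\theta-y\|^2/t_j$ for $\theta\in S$. It follows that $y$ is a local minimizer over $S$ of

$$f(\theta)=\tfrac12\|\theta-y\|^2-M\langle u,\theta-y\rangle+r^2\|\theta-y\|,\qquad M=3/\varepsilon^2.$$

Being coercive, $f$ also has a global minimizer $y'$ over $S$, and $f(y')\le f(x')\le2r^2-3r^2+2r^3\le-r^2/2$. Consequently $\|y'-y\|^2+r^2\le4Mr\|y'-y\|$, and so

$$r/(4M)\le\|y'-y\|\le4Mr. \tag{3.4}$$

Carry out this construction along a sequence $r\to0$ for which the integers $n=\lceil r^{-2}\rceil$ are distinct. For these $n$ set $(F_n,\hat\theta_n,\tilde\theta_n)=(f,y,y')$. Let $F(\theta)=\frac12\|\theta\|^2$, let $V$ be the unit ball, and for all other $n$ use $(F,0,0)$. Condition (H) is clear, and (ii) follows from $\|y\|<2r$ and (3.4). Every element of $\partial f(\theta)$ is within $r^2$ of $\theta-y-Mu$, which gives (3.1) and (3.2). By the lower bound in (3.4), $\sqrt n\,\|\hat\theta_n-\tilde\theta_n\|$ does not tend to zero. □

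The converse uses the nonsmooth criteria that Theorem 3.2 admits. It does not assert that (3.3) is necessary within a particular statistical model.

**REFERENCES**

CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

CLARKE, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley, New York.

GEYER, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22** 1993–2010.

LEWIS, A. S., LUKE, D. R. and MALICK, J. (2009). Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* **9** 485–513. Cited from the preprint arXiv:0709.0109.

LEWIS, A. S. and PANG, C. H. J. (2009). Lipschitz behavior of the robust regularization. *SIAM J. Control Optim.* **48**. arXiv:0810.0098.

LIONS, J.-L. and STAMPACCHIA, G. (1967). Variational inequalities. *Comm. Pure Appl. Math.* **20** 493–519.

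POLIQUIN, R. A. and ROCKAFELLAR, R. T. (1996). Prox-regular functions in variational analysis. *Trans. Amer. Math. Soc.* **348** 1805–1838.

ROCKAFELLAR, R. T. and WETS, R. J.-B. (1998). *Variational Analysis.* Springer, New York.

SHAPIRO, A. (1994). Existence and differentiability of metric projections in Hilbert spaces. *SIAM J. Optim.* **4** 130–141.

SHAPIRO, A. (2000). On the asymptotics of constrained local M-estimators. *Ann. Statist.* **28** 948–960.

SHAPIRO, A. and AL-KHAYYAL, F. (1993). First order conditions for isolated locally optimal solutions. *J. Optim. Theory Appl.* **77** 189–196.
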